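# LINEAR CONVERGENCE OF NASH REJECTION SAMPLING: FROM HESSIAN BOUNDS TO FOUR PAYOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash learning from human feedback (NLHF) aligns a language model by solving a KL-regularized preference game. The exact update behind Nash Rejection Sampling (Nash-RS) improves a policy against its Gibbs best response. Its last iterate is known to converge linearly, both in KL divergence and in objective value. The original proof computes a Hessian, bounds a variance, integrates the bound, and then applies the mirror-descent analysis of relatively smooth functions. We prove the same theorem, with the same step sizes and constants, by two short computations that take no derivative. The first takes the logarithm of the update rule. The second compares the four payoffs of two consecutive policies against their two opponents. All regularizers cancel in this comparison, and the remaining bilinear term is bounded by a weak form of Pinsker's inequality, which has a one-line proof.

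## 1 INTRODUCTION

Large language models are commonly aligned by fitting a scalar reward to human comparisons and then maximizing it (Ouyang et al., 2022). A scalar reward cannot express cyclic preferences. NLHF (Munos et al., 2024) therefore treats the comparison probabilities as the payoffs of a game, and takes its regularized equilibrium as the target policy.

Anonymous (2026) proposed Nash-RS for this game. The opponent's best response is an explicit Gibbs distribution, and eliminating it leaves a single objective $F$. The main result of that paper, its Theorem 2.3, is a one-step inequality for the exact update. It gives a linear rate for both the KL divergence to the equilibrium and the gap in $F$. The proof studies the curvature of $F$ relative to entropy.

We show that this curvature need not be computed. The objective $F$ contains a log-partition function, but the payoff of the game is only a bilinear form plus one term for each player. An alternating sum of four payoffs removes those terms. The resulting bound says that the old opponent is still almost a best response to the new policy, which is the one estimate the theorem needs.

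**Contributions.**

- We give a short, self-contained proof of Theorem 2.3 of Anonymous (2026) at full strength. Its only tools are the Cauchy–Schwarz inequality, $2ab\le a^2+b^2$, and $\log z\le z-1$.
- We recover the existence, uniqueness and symmetry of the equilibrium from the same computation, with no minimax or fixed-point theorem.

### 1.1 Related Work

The proof of Anonymous (2026) follows the relative-smoothness framework of Bauschke et al. (2017) and Lu et al. (2018); see also Zhou et al. (2015). The closest other result is due to Koriyama & Liang (2026, Section 3.2), who study the same iteration for general bounded payoffs. They obtain the KL rate for a larger range of step sizes. Their theorem does not state the one-step inequality with the objective term, or the rate for the objective.

Mirror ascent against a best response appears in Munos et al. (2020). For entropy-regularized games, linear rates are also known for extragradient methods (Cen et al., 2021), deterministic logistic fictitious play (Zhao & Zhu, 2021), and regularized mirror descent (Sokota et al., 2023; Nan et al., 2026, Lemma B.11).

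The devices we use are classical, and our contribution is the short route they give to this theorem. Our first step is a closed-form instance of the three-point identity (Chen & Teboulle, 1993). Dymetman (2026) develops such identities for exponential families by direct algebra. Our second step adapts the comparison of two best responses that underlies Nesterov's (2005) smoothing theorem. Absorbing a bilinear term into two divergences is standard for primal–dual methods (Chambolle & Pock, 2016; Darbon & Langlois, 2021).

## 2 GIBBS OPPONENT AND LINEAR CONVERGENCE

**Preliminaries.** Fix a prompt and omit it from the notation. As in the original proof, the response set $\mathcal Y$ is finite. A policy is a distribution on $\mathcal Y$, the reference policy $\pi_{\rm ref}$ has full support, and $\tau>0$. Preferences satisfy $\mathcal P(y\succ y')\in[0,1]$ and $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. A policy in either argument of $\mathcal P$ means that the argument is averaged, independently of the other one. The regularized payoff, divided by $\tau$, is

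$$J(\pi,\pi'):=\tau^{-1}\mathcal P(\pi\succ\pi')-\mathrm{KL}(\pi\|\pi_{\rm ref})+\mathrm{KL}(\pi'\|\pi_{\rm ref}).$$

The first player maximizes $J$ and the second minimizes it.

### 2.1 Gibbs Opponent

The Gibbs opponent of $\pi$ and the reduced objective are

$$\pi^{\rm G}(y'):=\pi_{\rm ref}(y')\exp\big(\mathcal Z(\pi)-\tau^{-1}\mathcal P(\pi\succ y')\big),\qquad F(\pi):=\mathcal Z(\pi)-\mathrm{KL}(\pi\|\pi_{\rm ref}),$$

where the constant $\mathcal Z(\pi)$ makes $\pi^{\rm G}$ sum to one. Substituting $\log\pi^{\rm G}$ into $\mathrm{KL}(\pi'\|\pi^{\rm G})$ gives

$$J(\pi,\pi')=F(\pi)+\mathrm{KL}(\pi'\|\pi^{\rm G}).\tag{2.1}$$

Thus $F(\pi)=\min_{\pi'}J(\pi,\pi')$. Since $F$ is continuous on the simplex, it has a maximizer. Let $\pi_\star$ be any maximizer, that is, any max–min policy of the game.

### 2.2 Linear Convergence

The exact Nash-RS update starts at $\pi_0=\pi_{\rm ref}$ and sets

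$$\pi_{t+1}(y)=N_t^{-1}\,\pi_t(y)^{1-\gamma_t}\,\pi_{\rm ref}(y)^{\gamma_t}\exp\big(\gamma_t\tau^{-1}\mathcal P(y\succ\pi_t^{\rm G})\big),\tag{2.2}$$

where $N_t$ is the normalizing constant. Every iterate has full support.

The update plays optimally against the old opponent, subject to a penalty for moving. The opponent then readjusts, but for a small step it gains no more than that penalty. Appendix A.1 turns these two observations into the proof of the following theorem.

**Theorem 2.1** (Theorem 2.3 in Anonymous (2026)). *Let $L:=1+\tau^{-2}$. Whenever $0<\gamma_t\le L^{-1}$, every policy $\pi$, and in particular $\pi=\pi_\star$, satisfies*

$$\mathrm{KL}(\pi\|\pi_{t+1})+\gamma_t\big(F(\pi)-F(\pi_{t+1})\big)\le(1-\gamma_t)\,\mathrm{KL}(\pi\|\pi_t).\tag{2.3}$$

*With the constant step $\gamma_t=L^{-1}$ and $\kappa:=1-L^{-1}=(1+\tau^2)^{-1}$, it follows that for all $T\ge1$,*

$$\mathrm{KL}(\pi_\star\|\pi_T)\le\kappa^T\,\mathrm{KL}(\pi_\star\|\pi_0),\qquad F(\pi_\star)-F(\pi_T)\le L\kappa^T\,\mathrm{KL}(\pi_\star\|\pi_0).\tag{2.4}$$

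The constants do not depend on the prompt. If the update is run at each prompt, the bounds can therefore be averaged over any prompt distribution.

The known description of the equilibrium is not an input to the proof. In Appendix A.2 we obtain it by letting $t\to\infty$.

**Corollary 2.2** (cf. Proposition 1 in Munos et al. (2024)). *The pair $(\pi_\star,\pi_\star)$ is the only Nash equilibrium of $J$. Moreover, $\pi_\star^{\rm G}=\pi_\star$ and $F(\pi_\star)=1/(2\tau)$.*

Since $\mathcal Z\le1/\tau$, the corollary gives $\mathrm{KL}(\pi_\star\|\pi_0)=\mathcal Z(\pi_\star)-F(\pi_\star)\le1/(2\tau)$. This recovers the explicit bounds of Anonymous (2026). The divergence in (2.4) is at most $\varepsilon$ once $T\ge L\log(1/(2\tau\varepsilon))$, and the exploitability $\frac12-\tau F(\pi_T)$ is at most $L\kappa^T/2$.

## 3 COMPARISON WITH EXISTING ANALYSES

Table 1 lists the steps of the original proof and what replaces them.

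*Table 1: Ingredients of the two proofs of Theorem 2.1.*

| Purpose | Anonymous (2026), Appendix B.3 | This paper |
|---|---|---|
| Use the update | Compute $\nabla F$, identify (2.2) with a mirror step, and derive a three-point inequality from its optimality condition | Take the logarithm of (2.2) |
| Bound $F(\pi_\star)$ above | Compute the Hessian, bound it on one side, and integrate | $F\le J$, by (2.1) |
| Bound $F(\pi_{t+1})$ below | Bound the variance term of the Hessian by the entropy Hessian, and integrate | One alternating sum of four payoffs, and weak Pinsker |

The last row carries the quantitative content. In both proofs it amounts to

$$\mathrm{KL}(\pi_t^{\rm G}\|\pi_{t+1}^{\rm G})\le\tau^{-2}\,\mathrm{KL}(\pi_{t+1}\|\pi_t).$$

The original proof could be shortened by quoting Hoeffding's lemma, or the smoothness of log-sum-exp, together with Pinsker's inequality. That would move the second-order calculation into the quoted result. The four-payoff comparison removes the calculation, and needs no estimate of a log-partition function.

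## 4 CONCLUSION

Linear convergence of the exact Nash-RS update follows from the logarithm of the update rule and one bound on a bilinear form. Like the original theorem, the result concerns exact updates in policy space. It does not address the errors caused by finite rejection samples or neural policy optimization.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## REFERENCES

Anonymous. Nash rejection sampling: From max–min games to on-policy optimization for Nash learning from human feedback. Under review at ICLR 2027, 2026.

Heinz H. Bauschke, Jérôme Bolte, and Marc Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

Shicong Cen, Yuting Wei, and Yuejie Chi. Fast policy extragradient methods for competitive games with entropy regularization. In *NeurIPS*, 2021.

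Antonin Chambolle and Thomas Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming*, 159:253–287, 2016.

Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

Jérôme Darbon and Gabriel P. Langlois. Accelerated nonlinear primal-dual hybrid gradient methods with applications to supervised machine learning. arXiv:2109.12222, 2021.

Marc Dymetman. Exponential families from a single KL identity. arXiv:2604.28036, 2026.

Takuya Koriyama and Tengyuan Liang. A Markov chain approach to preference alignment. arXiv:2606.22652, 2026.

Haihao Lu, Robert M. Freund, and Yurii Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

Rémi Munos et al. Fast computation of Nash equilibria in imperfect information games. In *ICML*, pp. 7119–7129, 2020.

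Rémi Munos et al. Nash learning from human feedback. In *ICML*, 2024.

Tianlong Nan, Xiaopeng Li, Christian Kroer, and Tianyi Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.

Yurii Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

Long Ouyang et al. Training language models to follow instructions with human feedback. In *NeurIPS*, 2022.

Samuel Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In *ICLR*, 2023.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Renbo Zhao and Qiuyun Zhu. A generalized Frank-Wolfe method with "dual averaging" for strongly convex composite optimization. arXiv:2106.15786, 2021.

Yi Zhou, Yingbin Liang, and Lixin Shen. A simple convergence analysis of Bregman proximal gradient algorithm. arXiv:1503.05601, 2015.

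## A PROOFS AND ADDITIONAL RESULTS FOR SECTION 2

### A.1 Proof of Theorem 2.1

We need Pinsker's inequality only up to a factor of two. This weak form is standard (Tsybakov, 2009, Section 2.4). For distributions $a,b$, Cauchy–Schwarz and $1-z\le-\log z$ give

$$\|a-b\|_1^2\le\sum(\sqrt a+\sqrt b)^2\,\sum(\sqrt a-\sqrt b)^2\le 8\sum_{a>0}a\big(1-\sqrt{b/a}\big)\le4\,\mathrm{KL}(a\|b).\tag{A.1}$$

*Proof of Theorem 2.1.* Write $\gamma=\gamma_t$, $p=\pi_t$ and $p_+=\pi_{t+1}$. Let $q$ and $q_+$ be the Gibbs opponents of $p$ and $p_+$.

**Step 1: the update.** Substituting the logarithm of (2.2) into $\mathrm{KL}(\pi\|p_+)$ shows that the left side below equals $\log N_t+\gamma\,\mathrm{KL}(q\|\pi_{\rm ref})$ for every $\pi$. It therefore equals its value at $\pi=p_+$:

$$\mathrm{KL}(\pi\|p_+)-(1-\gamma)\,\mathrm{KL}(\pi\|p)+\gamma J(\pi,q)=\gamma J(p_+,q)-(1-\gamma)\,\mathrm{KL}(p_+\|p).\tag{A.2}$$

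**Step 2: four payoffs.** By (2.1), we have $F(p_+)=J(p_+,q_+)$ and $\mathrm{KL}(q_+\|q)=J(p,q_+)-J(p,q)$. Hence

$$
\begin{aligned}
J(p_+,q)-F(p_+)+\mathrm{KL}(q_+\|q)
&=J(p_+,q)-J(p_+,q_+)+J(p,q_+)-J(p,q)\\
&=\frac1\tau\sum_{y,y'}(p_+-p)(y)\,(q-q_+)(y')\,\Big(\mathcal P(y\succ y')-\frac12\Big)\\
&\le\frac1{2\tau}\,\|p_+-p\|_1\,\|q_+-q\|_1\\
&\le\tau^{-2}\,\mathrm{KL}(p_+\|p)+\mathrm{KL}(q_+\|q).
\end{aligned}\tag{A.3}
$$

In the second line the regularizers cancel in pairs, and subtracting $\frac12$ changes nothing because $p_+-p$ sums to zero. The last line uses $\frac{uv}{2\tau}\le\frac{u^2}{4\tau^2}+\frac{v^2}{4}$ and then (A.1).

Cancel $\mathrm{KL}(q_+\|q)$ in (A.3). The hypothesis $\gamma\le L^{-1}$ says exactly that $\gamma\tau^{-2}\le1-\gamma$, so the right side of (A.2) is at most $\gamma F(p_+)$. On its left side, $J(\pi,q)\ge F(\pi)$ by (2.1). This proves (2.3).

Finally, take $\pi=\pi_\star$ and $\gamma_t=L^{-1}$. Both terms on the left of (2.3) are now nonnegative. Dropping the second and iterating gives the first bound in (2.4). Dropping the first at $t=T-1$ gives

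$$F(\pi_\star)-F(\pi_T)\le L\kappa\,\mathrm{KL}(\pi_\star\|\pi_{T-1})\le L\kappa^T\,\mathrm{KL}(\pi_\star\|\pi_0).\qquad\square$$

**Remark A.1** (Larger steps). The proof did not use $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. Also, the constant $\frac12$ in (A.3) may be replaced by any function $f(y)+g(y')$. Set

$$c:=\tau^{-1}\inf_{f,g}\max_{y,y'}\big|\mathcal P(y\succ y')-f(y)-g(y')\big|\le\frac1{2\tau}.$$

With the sharp Pinsker inequality $\|a-b\|_1^2\le2\,\mathrm{KL}(a\|b)$ and $cuv\le(c^2u^2+v^2)/2$, the bound (A.3) holds with $c^2$ in place of $\tau^{-2}$. So (2.3) and (2.4) hold with $L=1+c^2$ and $\kappa=1-L^{-1}$. The quantity $c$ and the resulting KL rate are due to Koriyama & Liang (2026), whose step size is $\eta=\gamma/(1-\gamma)$. The two steps above give the objective bound on their whole range of step sizes as well.

### A.2 Proof of Corollary 2.2

*Proof of Corollary 2.2.* Run (2.2) with $\gamma_t=L^{-1}$. By (2.4) and (A.1), $\pi_t\to\pi_\star$. This holds for every maximizer of $F$, so the maximizer is unique.

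By induction, $\pi_t\propto\pi_{\rm ref}\,e^{h_t}$ for some function $h_t$ with $0\le h_t\le1/\tau$. Hence $\pi_t\ge e^{-1/\tau}\pi_{\rm ref}$, and $\pi_\star$ has full support. We may therefore let $t\to\infty$ in (A.2) and divide by $\gamma$, which gives

$$\mathrm{KL}(\pi\|\pi_\star)+J(\pi,\pi_\star^{\rm G})=F(\pi_\star)\qquad\text{for every }\pi.\tag{A.4}$$

Complementarity of the preferences gives $J(\pi,\pi)=1/(2\tau)$ for every $\pi$. Taking $\pi=\pi_\star^{\rm G}$ in (A.4), we obtain

$$\mathrm{KL}(\pi_\star^{\rm G}\|\pi_\star)+\frac1{2\tau}=F(\pi_\star)\le J(\pi_\star,\pi_\star)=\frac1{2\tau}.$$

Thus $\pi_\star^{\rm G}=\pi_\star$ and $F(\pi_\star)=1/(2\tau)$. Now (A.4) and (2.1) give $J(\pi,\pi_\star)\le1/(2\tau)\le J(\pi_\star,\pi')$ for all $\pi,\pi'$, so $(\pi_\star,\pi_\star)$ is an equilibrium.

If $(a,b)$ is any equilibrium, then $b=a^{\rm G}$ by (2.1), and $F(\pi)\le J(\pi,b)\le J(a,b)=F(a)$ for every $\pi$. Hence $a=\pi_\star$ and $b=\pi_\star^{\rm G}=\pi_\star$. $\square$
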